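# Which Kikuchi Approximations Are Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Kikuchi approximations replace the entropy of a graphical model by a weighted sum of entropies of small regions. A combinatorial condition that makes the resulting free energy convex has been known since 2002, but its necessity has been established only in the Bethe case. We prove that it is necessary for all region graphs, all weights and all finite alphabets of size at least two. Thus every concave combination of marginal entropies is a nonnegative combination of conditional entropies. For the cluster variation method, we show that the same condition is equivalent to uniqueness of the optimum for all potentials, to uniqueness of the stationary point for all potentials, and to moment matching in learning. We then classify the convex cluster variation approximations. Each of them has a junction tree whose bags are covered by two regions, so the method is convex only when exact inference is already tractable. The equivalences with uniqueness of the optimum and with moment matching build on the analysis of unlearnable marginals by Heinemann and Globerson.

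---

Variational inference approximates marginals by optimizing a tractable surrogate of the free energy. The Bethe approximation, which underlies belief propagation (BP), builds this surrogate from nodes and edges. Kikuchi's cluster variation method (CVM) [10] uses larger overlapping regions, and underlies generalized belief propagation (GBP) [22]. Larger regions often improve accuracy, but the optimization problem is usually not convex.

When is it convex? Pakzad and Anantharam [15], McEliece and Yildirim [13], and Heskes, Albers and Kappen [8] gave a sufficient condition: every negative entropy term can be absorbed by positive terms on larger regions. Approximations with such a certificate are often called *provably convex* [21], and convex message passing algorithms are designed within this class [5, 14]. Loh and Wibisono [12] showed that the condition is also necessary when the only regions contained in other regions are single variables. To our knowledge the general case, which includes the usual applications of the CVM, has remained open. It was therefore possible that useful convex approximations were being missed for lack of a certificate.

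We settle the question, and draw consequences for uniqueness and moment matching using an idea from the study of learning. Heinemann and Globerson [6] examined the Bethe approximation by fixing the marginals and leaving the potentials free. The Hessian does not involve the potentials, so a single calculation can show that given marginals are not optimal for any model. An attempt to learn these marginals then yields a model with several optima. We show how to design such marginals for every possible violation of the sufficient condition. Our results are:

- The sufficient condition is necessary on every region graph, already for binary variables and realizable marginals. Hence convex and provably convex are the same, and convexity can be decided by one maximum flow computation.

- For the CVM and its positively reweighted versions, the condition also characterizes uniqueness of optima, uniqueness of stationary points, and moment matching.

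- A CVM entropy is concave exactly when it is given by the chain rule on a certain type of directed graph, which may have cycles. In this case regions of size at most $k$ force treewidth at most $2k-2$, and this bound is tight.

## 1 Region Based Approximations in Graphical Models

Consider variables $X_i$ for $i\in V=\{1,\ldots,N\}$. Each has a finite alphabet with at least two values, among them $0$ and $1$. Let $\mathcal R$ be a family of nonempty subsets of $V$, called regions, whose union is $V$. The model with real potentials $\boldsymbol\theta$ is $p(\boldsymbol x;\boldsymbol\theta)\propto\exp\sum_{R\in\mathcal R}\theta_R(x_R)$.

### 1.1 Kikuchi Free Energies

The *local polytope* $\mathcal M_L$ consists of the families of distributions $\boldsymbol\mu=(\mu_R)_{R\in\mathcal R}$ in which $\mu_S$ is the marginal of $\mu_R$ whenever $S\subset R$. The *marginal polytope* $\mathcal M\subseteq\mathcal M_L$ consists of the families that come from a joint distribution. We call $\boldsymbol\mu$ *positive* if all its entries are positive. These points form the relative interior of $\mathcal M_L$.

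Given real *counting numbers* $\boldsymbol c=(c_R)$, the approximate entropy and the negative free energy are

$$H_{\boldsymbol c}(\boldsymbol\mu)=\sum_{R\in\mathcal R}c_RH(\mu_R),\qquad F(\boldsymbol\mu;\boldsymbol\theta)=\boldsymbol\mu\cdot\boldsymbol\theta+H_{\boldsymbol c}(\boldsymbol\mu),\tag{1}$$

where $H$ is the Shannon entropy. Approximate inference maximizes $F$ over $\mathcal M_L$. The approximation is *convex* if $H_{\boldsymbol c}$ is concave on $\mathcal M_L$. All derivatives in $\boldsymbol\mu$ are taken within the affine hull of $\mathcal M_L$.

A *face* is a nonempty subset of a region. For nonempty $T\subseteq V$ define

$$\kappa(T)=\sum_{R\supseteq T}c_R .$$

In the CVM, $\mathcal R$ is closed under nonempty intersections, and $\boldsymbol c$ is the integer vector determined by $\kappa(R)=1$ for all regions $R$. Every face then lies in a smallest region, so $\kappa(T)=1$ for all faces. The positive stationary points of $F$ correspond to the positive fixed points of GBP [22]. We use this correspondence only to interpret our results.

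### 1.2 The Sufficient Condition

A family $U\subseteq\mathcal R$ is an *up-set* if every region that contains a member of $U$ is also in $U$. In the form used in [15, 12], the sufficient condition for convexity is

$$c(U):=\sum_{R\in U}c_R\ \ge\ 0\qquad\text{for every up-set }U.\tag{2}$$

We recall why it suffices, since we will need the decomposition that it provides. Give each region with $c_R>0$ a supply of $c_R$, and each region with $c_S<0$ a demand of $|c_S|$. Allow $R$ to serve $S$ when $S\subset R$. For any collection of demanding regions, Eq. 2 applied to the up-set they generate shows that the supply available to them covers their total demand. By the max-flow min-cut theorem, all demands can be met together.

Let $\boldsymbol e_A$ be the unit vector indexed by $A$, with $\boldsymbol e_\emptyset=0$. The flow and the unused supply give

$$\boldsymbol c=\sum_j w_j(\boldsymbol e_{A_j}-\boldsymbol e_{B_j}),\qquad w_j>0,\quad A_j\in\mathcal R,\quad B_j\in\mathcal R\cup\{\emptyset\},\quad B_j\subsetneq A_j.\tag{3}$$

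If $\boldsymbol c$ is integral, there is an integral flow, so we may take all $w_j=1$ by repeating terms. Eq. 3 says that $H_{\boldsymbol c}=\sum_jw_jH(X_{A_j}\mid X_{B_j})$, and conditional entropies are concave.

## 2 Unlearnable Marginals

We now state the two observations of [6] that we use, in the setting of general regions.

**Definition 1.** *A point $\bar{\boldsymbol\mu}\in\mathcal M_L$ is learnable if it is the only global maximizer of $F(\cdot;\boldsymbol\theta)$ for some $\boldsymbol\theta$.*

**Lemma 1.** *(i) If $H_{\boldsymbol c}$ is not concave on $\mathcal M$, there is a positive joint distribution whose marginals are not a local maximizer of $F(\cdot;\boldsymbol\theta)$ for any $\boldsymbol\theta$.*

*(ii) If some positive $\bar{\boldsymbol\mu}\in\mathcal M_L$ is not learnable, then $F(\cdot;\boldsymbol\theta)$ has at least two global maximizers for some $\boldsymbol\theta$.*

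*Proof.* (i) As a function of the joint distribution, $H_{\boldsymbol c}$ is continuous on the simplex and smooth in its interior. Since it is not concave, it has a positive second derivative in some direction at some interior point. Adding the linear term $\boldsymbol\mu\cdot\boldsymbol\theta$ does not change this derivative.

(ii) Consider the approximate log likelihood

$$\ell(\boldsymbol\theta)=-\max_{\boldsymbol\mu\in\mathcal M_L}\big[(\boldsymbol\mu-\bar{\boldsymbol\mu})\cdot\boldsymbol\theta+H_{\boldsymbol c}(\boldsymbol\mu)\big].$$

It is continuous, and it depends only on the projection of $\boldsymbol\theta$ onto the directions of $\mathcal M_L$. It tends to $-\infty$ as this projection grows, because $\bar{\boldsymbol\mu}$ is in the relative interior and $H_{\boldsymbol c}$ is bounded. So it has a maximizer $\boldsymbol\theta^*$. Suppose $F(\cdot;\boldsymbol\theta^*)$ has a unique maximizer $\boldsymbol\mu^*$. By Danskin's theorem, $\ell$ is then differentiable at $\boldsymbol\theta^*$ with gradient $\bar{\boldsymbol\mu}-\boldsymbol\mu^*$. This gradient vanishes, so $\bar{\boldsymbol\mu}$ is learnable, a contradiction. □

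Lemma 1 lets us avoid constructing potentials with several optima. It is enough to find one line of marginals along which the entropy curves upward.

## 3 Characterizing Convex Approximations

Section 3.1 constructs such a line for every violated inequality in Eq. 2. Section 3.2 derives the consequences for inference and learning, and Section 3.3 considers pairwise potentials.

### 3.1 A Segment of Marginals for Every Up-Set

The Hessian calculation in [6] describes binary marginals by the probabilities that one or two variables equal $1$, and takes these probabilities to be homogeneous. We prescribe the probability that all variables in $T$ equal $1$, for every set $T$, and make it homogeneous on a given up-set. This causes each region in the up-set to have exactly one rare assignment, with the same probability in all of them.

**Lemma 2.** *For every up-set $U$ there are points $\boldsymbol\mu^\epsilon\in\mathcal M$, defined for small $\epsilon>0$ and affine in $\epsilon$, such that*

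$$\frac{d^2}{d\epsilon^2}H_{\boldsymbol c}(\boldsymbol\mu^\epsilon)=-\frac{c(U)}{\epsilon}+O(1)\qquad\text{as }\epsilon\to0.\tag{4}$$

*Proof.* Call $T\subseteq V$ *qualified* if it contains a member of $U$. The empty set is not qualified, and a region is qualified exactly when it belongs to $U$. Let $\eta=2^{-N-1}$ and $0<\epsilon\le\eta^{N+1}$, and define

$$m(T)=\begin{cases}\epsilon&\text{if $T$ is qualified,}\\ \eta^{|T|}&\text{otherwise.}\end{cases}$$

For any $A\subseteq R\subseteq V$, let $\mathbf 1_A$ be the assignment on $R$ that is $1$ on $A$ and $0$ on $R\setminus A$. Set

$$\mu^\epsilon_R(\mathbf 1_A)=\sum_{T:\,A\subseteq T\subseteq R}(-1)^{|T\setminus A|}\,m(T),\tag{5}$$

and give probability zero to assignments that use other values.

These tables are consistent. Indeed, let $i\in R\setminus A$. In the sum $\mu^\epsilon_R(\mathbf 1_A)+\mu^\epsilon_R(\mathbf 1_{A\cup\{i\}})$ the terms with $i\in T$ cancel, leaving $\mu^\epsilon_{R\setminus\{i\}}(\mathbf 1_A)$. Thus every table is a marginal of $\mu^\epsilon_V$, and has total mass $m(\emptyset)=1$.

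There are two types of entries.

- If $A$ is qualified, then $m(T)=\epsilon$ throughout Eq. 5. The entry equals $\epsilon$ when $A=R$, and equals $0$ otherwise.

- If $A$ is not qualified, the term $T=A$ equals $\eta^{|A|}$. There are fewer than $2^N$ other terms, each of absolute value at most $\eta^{|A|+1}$. The entry is therefore at least $\eta^{|A|}/2$.

Hence $\mu_V^\epsilon$ is a distribution. Entries of the second type are affine in $\epsilon$ and bounded away from zero, so they contribute $O(1)$ to the second derivative of $H(\mu_R^\epsilon)$. Entries of the first type contribute $-\epsilon\log\epsilon$ to $H(\mu^\epsilon_R)$ if $R$ is qualified, and nothing otherwise. The second derivative of $-\epsilon\log\epsilon$ is $-1/\epsilon$. Summing with weights $c_R$ gives Eq. 4. □

**Theorem 1.** *For any regions, counting numbers and alphabets, the following are equivalent:*

*(a) $H_{\boldsymbol c}$ is concave on $\mathcal M_L$.*

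*(b) $H_{\boldsymbol c}$ is concave on $\mathcal M$.*

*(c) $c(U)\ge0$ for every up-set $U$.*

*(d) $H_{\boldsymbol c}$ is a nonnegative combination of conditional entropies, as in Eq. 3.*

*Proof.* Section 1.2 shows (c)⇒(d)⇒(a), and (a)⇒(b) holds because $\mathcal M\subseteq\mathcal M_L$. If $c(U)<0$, then Eq. 4 is positive for small $\epsilon$. This gives (b)⇒(c). □

We note several consequences:

- Convexity does not depend on the alphabets, and the flow problem of Section 1.2 decides it in polynomial time.

- Tightening the local polytope cannot make a non-convex approximation convex, even if all constraints of the marginal polytope are added.

- Methods that search for good counting numbers among the provably convex ones, as in [14], are in fact searching over all convex ones.

- The same characterization holds for von Neumann entropies of reduced states of a quantum system with finite local dimensions of at least two. Necessity follows by restricting to diagonal states. Sufficiency follows from the concavity of quantum conditional entropy [11].

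The region graphs of [22] are somewhat more general than our families $\mathcal R$. Each node $r$ carries a nonempty set $V_r$, and consistency is imposed only along chosen arcs $r\to r'$ with $V_{r'}\subseteq V_r$. The equivalence of (a), (c) and (d) extends to them as follows. Write $s\preceq r$ if an undirected path joins $s$ to $r$ and all nodes on it, including $r$, contain $V_s$. This relation is transitive, and it forces $\mu_s$ to be a marginal of $\mu_r$. So Section 1.2 applies with $\preceq$ in place of inclusion.

For necessity, call $T\subseteq V_r$ qualified at $r$ if $V_s\subseteq T$ for some $s\in U$ with $s\preceq r$. Along an arc $r\to r'$, a subset of $V_{r'}$ is qualified at $r$ exactly when it is qualified at $r'$. Also, $V_r$ is qualified at $r$ exactly when $r\in U$. Applying Eq. 5 at each node therefore gives a locally consistent segment that satisfies Eq. 4.

### 3.2 Uniqueness and Moment Matching

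Convexity is desirable mainly because it gives inference a single answer, and because it lets learning reproduce the empirical marginals [18]. The next result shows that neither guarantee is available under a weaker condition.

**Theorem 2.** *Assume that $\mathcal R$ is closed under nonempty intersections and that $\kappa(T)>0$ for every face $T$. The following are equivalent:*

*(a) $c(U)\ge0$ for every up-set $U$.*

*(b) For every $\boldsymbol\theta$, the function $F(\cdot;\boldsymbol\theta)$ has exactly one global maximizer.*

*(c) Every positive point of $\mathcal M_L$ is learnable.*

*(d) For every $\boldsymbol\theta$, the function $F(\cdot;\boldsymbol\theta)$ has at most one positive stationary point.*

The proof is in Appendix A. The assumptions hold for the CVM, where $\kappa=1$ on faces. Some assumption on $\kappa$ is needed, since $H(X_1\mid X_2)$ satisfies (a) and has many maximizers. By part (d), Eq. 2 is the exact condition for GBP to have unique positive fixed point beliefs for all potentials.

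### 3.3 Pairwise Potentials

The potentials supplied by Lemma 1 may involve whole regions. In applications the model is often pairwise, and large regions serve only to improve the approximation. If the alphabets are allowed to be large, this restriction does not restore uniqueness.

**Lemma 3.** *If Eq. 2 fails, then for suitable finite alphabets there is a model for which $F$ has several global maximizers, and whose potentials involve only pairs of variables that share a region.*

*Proof.* Fix an up-set $U$ with $c(U)<0$. Let $D_1,\ldots,D_s$ be the maximal subsets of $V$ that are not qualified. Following the secret sharing scheme of [9], let $X_i$ consist of one private bit, together with one bit $X_i^t$ for each $t$ such that $i\notin D_t$. A region contains a bit of every type $t$ exactly when it belongs to $U$.

Let $\theta_R$ be $-\beta$ times the number of pairs of bits in $R$ that have the same type and disagree. Then $F$ is invariant under flipping any one private bit, and under flipping all bits of any one type.

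Consider the distribution in which bits of the same type agree, and the $s$ common values and the private bits are independent and uniform. Let $\boldsymbol\nu$ be its marginals. Let $\boldsymbol\nu'$ be the marginals after conditioning the $s$ common values to have even parity. The conditioning lowers the entropy of each region in $U$ by $\log2$, and does not affect the other regions. Thus

$$H_{\boldsymbol c}(\boldsymbol\nu')=H_{\boldsymbol c}(\boldsymbol\nu)-c(U)\log2>H_{\boldsymbol c}(\boldsymbol\nu).$$

Suppose the maximizer $\boldsymbol\mu^\beta$ is unique along a sequence $\beta\to\infty$. Then it is invariant under the flips. Comparison with $\boldsymbol\nu'$ shows that $H_{\boldsymbol c}(\boldsymbol\mu^\beta)\ge H_{\boldsymbol c}(\boldsymbol\nu')$, and that disagreements have probability $O(1/\beta)$. The flips act transitively on the assignments of a region that have no disagreements. Hence $\boldsymbol\mu^\beta\to\boldsymbol\nu$, and $H_{\boldsymbol c}(\boldsymbol\nu)\ge H_{\boldsymbol c}(\boldsymbol\nu')$, a contradiction. □

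## 4 Convex Cluster Variation Approximations

The Bethe approximation is convex exactly when each connected component of the graph has at most one cycle [20]. We now find the corresponding description for the CVM. Throughout this section, $\boldsymbol c$ denotes the CVM counting numbers.

### 4.1 A Chain Rule with Cycles

For a directed graph on $V$, let $\mathrm{pa}(i)$ be the set of parents of $i$. The *family* of $i$ is $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$.

**Definition 2.** *A directed graph without loops or cycles of length two is locally ordered if the parents of each node can be listed so that each is a parent of all later ones.*

In the acyclic case these are the Bayesian networks that represent decomposable models. Here, however, directed cycles of length three or more are allowed.

**Theorem 3.** *The CVM entropy is concave if and only if there is a locally ordered graph on $V$ such that the faces are exactly the nonempty subsets of its families. In that case*

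$$H_{\boldsymbol c}=\sum_{i\in V}H(X_i\mid X_{\mathrm{pa}(i)}).\tag{6}$$

*Proof.* Extend $\boldsymbol c$ by zero to all nonempty subsets of $V$. Suppose that $H_{\boldsymbol c}$ is concave. By Theorem 1 and integrality, Eq. 3 holds with unit weights. Split each term by removing the elements of $A_j\setminus B_j$ one at a time. After reindexing, this gives

$$\boldsymbol c=\sum_j\big(\boldsymbol e_{P_j\cup\{i_j\}}-\boldsymbol e_{P_j}\big),$$

where $i_j\notin P_j$ and each $P_j\cup\{i_j\}$ is a face. Summing the coordinates over all supersets of a face $T$ yields

$$1=\kappa(T)=\#\big\{j:\ i_j\in T\subseteq P_j\cup\{i_j\}\big\}.\tag{7}$$

Taking $T=\{i\}$ shows that $i=i_j$ for exactly one $j$. Define $\mathrm{pa}(i)=P_j$ for this $j$, which gives Eq. 6. Eq. 7 now says that each face $T$ has exactly one element $i$ with $T\subseteq\mathrm{fa}(i)$. We call it the *last element* of $T$. In particular, every face lies in a family. A cycle of length two would be a face with two last elements, so there are none. Repeatedly removing the last element of $\mathrm{pa}(i)$ orders this set as required.

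Conversely, suppose that such a graph is given. Each family can be listed so that every node is a parent of all later nodes. Hence every face has a last element, and it is unique because there are no cycles of length two. Let $\boldsymbol c'=\sum_i(\boldsymbol e_{\mathrm{fa}(i)}-\boldsymbol e_{\mathrm{pa}(i)})$. The sum of $\boldsymbol c'$ over the supersets of a nonempty set $T$ is $1$ if $T$ is a face, and $0$ otherwise. The same holds for $\boldsymbol c$. So $\boldsymbol c'=\boldsymbol c$ by downward induction on $|T|$, and Eq. 6 shows concavity. □

In the Bethe case, families have at most two elements. Theorem 3 then asks for an orientation of the edges in which each node has at most one parent. This recovers the single cycle criterion.

### 4.2 Convexity Implies Tractability

Exact inference on a single cycle is easy. Locally ordered graphs can have many nested cycles, so one might hope for a convex CVM on a model that is otherwise intractable. The next theorem rules this out.

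Recall that a *junction tree* is a tree of subsets of $V$, called bags, in which the bags containing any given variable form a connected subtree.

**Theorem 4.** *If the CVM entropy is concave, there is a junction tree with at most $3N$ bags such that every region lies in a bag, and every bag has the form $\mathrm{fa}(i)\cup\mathrm{pa}(j)$. In particular, every bag lies in the union of two regions.*

The proof is in Appendix B. It is constructive, and takes polynomial time once the flow of Section 1.2 has been found. The theorem has the following implications:

- If regions have at most $k$ variables, the model has treewidth at most $2k-2$.

- If the largest region has $K$ assignments, the tables for exact inference have at most $3NK^2$ entries in total. This holds regardless of $k$.

- On a graph of treewidth greater than $2k-2$, no choice of regions of size at most $k$ that covers the edges gives a convex CVM. By Theorem 2, every such choice has unlearnable marginals, and has several stationary points for some potentials.

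## 5 Related Work

The sufficient condition and the allocation argument in Section 1.2 come from [15, 13, 8, 7, 12]. The closest earlier result is Theorem 2 of Loh and Wibisono [12]. It proves necessity for two-layer region graphs whose lower layer consists of single variables. Their proof also restricts the entropy to suitable slices of the polytope, one for each set of variables. Watanabe and Fukumizu [20] had earlier treated the unweighted Bethe case using graph zeta functions. The new step in Theorem 1 is Lemma 2, which handles every up-set.

Lemma 1 restates ideas of Heinemann and Globerson [6], who considered only the pairwise Bethe approximation. Pitkow, Ahmadian and Miller [16] found the same Hessian obstruction to learning. Moment matching under convex approximations was studied by Wainwright [18]. Part A.2 of the appendix is a standard continuation argument of mountain pass type.

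Distributions that look different only to prescribed sets of variables are the subject of secret sharing. Lemma 3 uses the scheme of Ito, Saito and Nishizeki [9]. Lemma 2 is close in spirit to visual secret sharing for general access structures [2], where binary shares reveal the secret with small contrast. Our application needs the leading curvature to be equal on all qualified sets, which Eq. 5 provides.

Locally ordered graphs have been studied in graph theory. Aboulker, Aubian and Charbit [1] gave a structure theorem for them based on contracting strongly connected pieces. For the larger class of 1-perfectly orientable graphs, treewidth is known to be bounded when a clique minor is excluded [3]. Our proof of Theorem 4 contracts cycles in the manner of Edmonds' branching algorithm [4]. We are not aware of an earlier connection between these graphs and the CVM.

## 6 Illustrating the Results

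**Triples of four variables.** Take all triples in $\{1,2,3,4\}$ as the largest regions. The counting numbers are $1$ for triples, $-1$ for pairs and $1$ for single variables. The natural extension of the two-layer test sums $c_R$ over the regions that meet a given set of variables. For sets of size $1,2,3,4$ these sums are $1,1,1,2$, so that test finds nothing. However, the up-set of all pairs and triples has $c(U)=4-6=-2$.

For this up-set, Eq. 5 gives probability $\epsilon$ to the all-ones assignment, $\eta-\epsilon$ to each assignment with a single $1$, and the remainder to the all-zeros assignment. Direct calculation gives

$$\frac{d^2}{d\epsilon^2}H_{\boldsymbol c}(\boldsymbol\mu^\epsilon)=\frac2\epsilon+\frac{6}{1-2\eta+\epsilon}-\frac{16}{1-3\eta+2\epsilon},$$

in agreement with Eq. 4.

**Squares of a grid.** Take the unit squares of an $a\times b$ grid of variables, with $a,b\ge3$. The squares and the edges shared by two squares form an up-set with $c(U)=1-(a-2)(b-2)$. So the approximation is not convex once the grid has two interior nodes.

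On the $3\times3$ grid it is convex. Give the center no parents. Give each side midpoint two parents: the center and the previous midpoint in clockwise order. Give each corner the other three nodes of its square as parents. This graph satisfies Theorem 3.

**Windows on a ring.** Place $N\ge2k-1$ variables on a ring, and take the windows of $k$ consecutive variables as the largest regions. Letting $\mathrm{pa}(i)$ be the $k-1$ predecessors of $i$ gives a locally ordered graph, so the CVM is convex. Each variable shares a region with $2k-2$ others, and treewidth is at least the minimum degree. Hence the bound $2k-2$ is attained.

**Gaussian variables.** Theorem 1 relies on the freedom to design discrete distributions. Its analogue for scalar Gaussian variables is false, as we show in Appendix C.

**Lemma 4.** *For all large $N$, there are counting numbers that violate Eq. 2 and for which $\sum_Rc_R\log\det\Sigma_R$ is concave on the positive definite $N\times N$ matrices $\Sigma$. Here $\Sigma_R$ is the principal submatrix indexed by $R$.*

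## 7 Discussion

We have shown that conditional entropies account for all convex region based approximations of discrete models. We have also shown that the CVM is convex only on models with small junction trees. On other models, a convex approximation of the form in Eq. 1 must give up the requirement that every face be counted exactly once.

These statements concern all potentials at once. A non-convex approximation may still have a unique and accurate optimum for a particular model. Hard constraints can also restore convexity by removing the assignments used in Lemma 2, as happens for the Bethe permanent [17].

Two questions remain. Our examples with several optima use either binary variables with potentials on whole regions, or pairwise potentials with large alphabets. We do not know the exact condition for uniqueness over binary pairwise models. In view of Lemma 4, it would also be useful to characterize the convex Gaussian approximations.

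## A Proof of Theorem 2

Lemma 1(ii) gives (b)⇒(c). Theorem 1 and Lemma 1(i) give (c)⇒(a). It remains to show that (a) implies (b) and (d), and that (d) implies (a). Since $\mathcal R$ is closed under nonempty intersections, each $\boldsymbol\mu\in\mathcal M_L$ has a well defined marginal $\mu_T$ on every face $T$.

### A.1 From the Condition to Uniqueness

Assume (a), and fix a decomposition as in Eq. 3. We will use the following claim twice.

*Claim.* Suppose that a function $f_T(x_T)$ and a number $n_T$ are given for every face $T$, and put $f_\emptyset=0$ and $n_\emptyset=0$. Suppose that for $S\subseteq T$ we have $n_S\le n_T$, and that the following three conditions are equivalent: $n_S=n_T$; $f_S=f_T$; and $f_T$ depends only on $x_S$. If some $n_T$ is positive, then $\sum_Rc_Rn_R>0$.

To prove the claim, write

$$\sum_Rc_Rn_R=\sum_jw_j(n_{A_j}-n_{B_j}),$$

which is a sum of nonnegative terms. Among the faces that maximize $n_T$, choose one of smallest size. Since $\kappa(T)>0$, some $j$ has $T\subseteq A_j$ and $T\not\subseteq B_j$. By maximality $n_{A_j}=n_T$, so $f_{A_j}=f_T$. If also $n_{B_j}=n_{A_j}$, then $f_T=f_{B_j}$, and this function depends only on $x_{T\cap B_j}$. That gives $n_{T\cap B_j}=n_T>0$, contradicting the choice of $T$. So the $j$th term is positive, and the claim follows.

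First, let $\boldsymbol\mu$ be positive and let $\boldsymbol d\ne0$ be a direction in $\mathcal M_L$. Set

$$f_T=\frac{d_T}{\mu_T},\qquad n_T=\mathbb E_{\mu_T}[f_T^2].\tag{8}$$

For $S\subseteq T$ we have $f_S=\mathbb E[f_T\mid x_S]$, and hence $n_T-n_S=\mathbb E[(f_T-f_S)^2]$. So the claim applies. The second derivative of $H_{\boldsymbol c}$ along $\boldsymbol d$ is $-\sum_Rc_Rn_R<0$. Thus $F$ is strictly concave on the convex set of positive points, which proves (d).

Second, let $\boldsymbol\mu$ have a zero entry. Let $f_T$ be the indicator of $\mu_T(x_T)=0$, and let $n_T$ be the fraction of assignments where this occurs. Now $f_S(x_S)$ is the minimum of $f_T$ over the extensions of $x_S$, so the claim applies again. Let $\boldsymbol u$ be the uniform marginals. As $t\to0$,

$$F((1-t)\boldsymbol\mu+t\boldsymbol u;\boldsymbol\theta)-F(\boldsymbol\mu;\boldsymbol\theta)=\Big(\sum_Rc_Rn_R\Big)\,t\log\frac1t+O(t),$$

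which is positive for small $t>0$. So all maximizers are positive. A maximizer exists by compactness, and strict concavity makes it unique. This proves (b).

### A.2 From Unique Stationary Points to the Condition

Assume (d). For a positive $\boldsymbol\nu$, take the canonical potentials $\theta_R=c_R\log\nu_R$. With these potentials, $F$ becomes

$$G_{\boldsymbol\nu}(\boldsymbol\mu)=-\sum_Rc_R\,\mathrm{KL}(\mu_R\,\|\,\nu_R).$$

This function is jointly smooth in positive $\boldsymbol\mu$ and $\boldsymbol\nu$. It vanishes and is stationary at $\boldsymbol\mu=\boldsymbol\nu$, and by (d) it has no other positive stationary point.

Let $\mathcal S$ be the set of positive $\boldsymbol\nu$ that are local maximizers of $G_{\boldsymbol\nu}$. Such a maximum is strict, since nearby points with the same value would also be local maximizers, and hence stationary. We show that $\mathcal S$ is nonempty, open and closed in the set of positive points. It then contains every positive point. So the Hessian of $H_{\boldsymbol c}$ is negative semidefinite at all of them, $H_{\boldsymbol c}$ is concave, and Theorem 1 gives (a).

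*Nonempty.* At the uniform point $\boldsymbol u$, define $f_T$ by Eq. 8, and let $g_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f_S$. Then $f_R=\sum_{T\subseteq R}g_T$ is the orthogonal ANOVA decomposition of $f_R$ under the uniform distribution, and $g_\emptyset=0$. The second derivative along $\boldsymbol d\ne0$ is therefore $-\sum_T\kappa(T)\,\mathbb E[g_T^2]<0$, where the sum is over faces. So $\boldsymbol u\in\mathcal S$.

*Open.* If $\boldsymbol\nu\in\mathcal S$, then $G_{\boldsymbol\nu}<0$ on the boundary of a small ball around $\boldsymbol\nu$. For $\boldsymbol\nu'$ close to $\boldsymbol\nu$, the maximum of $G_{\boldsymbol\nu'}$ over this ball is attained in its interior. The maximizer is stationary, so it equals $\boldsymbol\nu'$.

*Closed.* Suppose that a positive $\boldsymbol\nu\notin\mathcal S$ is a limit of points of $\mathcal S$. Choose $r>0$ so that the closed ball of radius $2r$ around $\boldsymbol\nu$ contains only positive points. For some $\gamma>0$, we have $\|\nabla G_{\boldsymbol\nu}\|\ge2\gamma$ on the shell between radii $r$ and $2r$.

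Since $\boldsymbol\nu$ is not a local maximizer, there are points $\boldsymbol z$ arbitrarily close to it with $G_{\boldsymbol\nu}(\boldsymbol z)>0$. Fix one such that $\|\boldsymbol z-\boldsymbol\nu\|<r$, and such that $G_{\boldsymbol\nu}>-\gamma r/2$ on the closed ball of radius $\|\boldsymbol z-\boldsymbol\nu\|$ around $\boldsymbol\nu$. Then take $\boldsymbol\nu'\in\mathcal S$ in this ball, close enough to $\boldsymbol\nu$ that $G=G_{\boldsymbol\nu'}$ satisfies

$$G(\boldsymbol z)>0,\qquad\|\nabla G\|\ge\gamma\text{ on the shell},\qquad G>-\gamma r\text{ on the segment }[\boldsymbol\nu',\boldsymbol z].$$

Run the gradient ascent flow of $G$ from each point of this segment. A trajectory that crosses the shell gains at least $\gamma r$, and so reaches a positive value. A trajectory that stays in the ball of radius $2r$ has only stationary limit points, and so converges to $\boldsymbol\nu'$. Thus every trajectory either reaches a positive value or converges to $\boldsymbol\nu'$. It cannot do both, because $G$ is nondecreasing along it and $G(\boldsymbol\nu')=0$.

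Both outcomes are open conditions on the starting point. For the first, this follows from continuity of the flow. For the second, it follows because a strict local maximum that is an isolated stationary point attracts a neighborhood. The first outcome occurs at $\boldsymbol z$ and the second at $\boldsymbol\nu'$, contradicting the connectedness of the segment. □

## B Proof of Theorem 4

Take the graph given by Theorem 3. For nonempty $Q\subseteq V$, let $J(Q)=\bigcap_{i\in Q}\mathrm{pa}(i)$, which is disjoint from $Q$. We maintain a partition of $V$ into blocks $Q$ with two properties:

1. $\mathrm{pa}(i)\subseteq Q\cup J(Q)$ for all $i\in Q$.
2. There is a junction tree $\mathcal T(Q)$ whose bags have the required form and lie in $Q\cup J(Q)$, such that $\mathrm{fa}(i)$ lies in a bag for every $i\in Q$.

Initially the blocks are single nodes, and $\mathcal T(\{i\})$ has the one bag $\mathrm{fa}(i)$.

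If $J(Q)$ is nonempty, it is a face. Let $e(Q)$ be its last element, so that $J(Q)\subseteq\mathrm{fa}(e(Q))$. Draw a pointer from $Q$ to the block containing $e(Q)$. This block is different from $Q$.

*Merging a cycle.* Suppose the pointers contain a cycle $Q_1\to\cdots\to Q_h\to Q_1$. With indices modulo $h$, write $J_t=J(Q_t)$ and $E_t=\mathrm{fa}(e(Q_{t-1}))$. Since $e(Q_{t-1})\in Q_t$,

$$J_t\subseteq E_t\cap E_{t+1},\qquad E_t\subseteq Q_t\cup J_t.\tag{9}$$

Let $Q=\bigcup_tQ_t$, and for a variable $v$ let $I(v)=\{t:v\in J_t\}$. By Eq. 9, if $v\in J_t$ then $v\in J_{t+1}$ or $v\in Q_{t+1}$. This leaves two possibilities:

- If $v\notin Q$, then $I(v)$ is empty or contains every index.
- If $v\in Q_s$, then $I(v)$ is empty or is a cyclic run of consecutive indices ending at $s-1$.

Since $J(Q)=\bigcap_tJ_t$, the first case shows that $Q$ has property 1.

To build $\mathcal T(Q)$, form a path of new bags $C_1,\ldots,C_h$, where $C_t=E_t\cup J_h'$ and $J_h'=J_h$. Attach $C_t$ to a bag of $\mathcal T(Q_t)$ that contains $E_t$. Here it is convenient to keep track of bags of the slightly more general form $\mathrm{fa}(i)\cup J$ with $J\subseteq\mathrm{pa}(j)$. To obtain exactly the stated form, replace $J'_h$ by $\mathrm{pa}(e(Q_{h-1}))$. We verify the construction for this latter choice, which satisfies

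$$J_h\subseteq J_h'\subseteq E_h .$$

All new bags lie in $Q\cup J(Q)$. It remains to check that the bags containing a variable $v$ are connected.

First suppose $I(v)=\emptyset$. If $v$ occurs at all, then $v\in Q_s$ for some $s$, and $\mathcal T(Q_s)$ is the only old tree containing it. By Eq. 9, $v\notin E_t$ for $t\ne s$. If $v\in J_h'$, then $s=h$, $v\in E_s$, and $v$ lies in every new bag. Otherwise the only new bag that can contain $v$ is $C_s$, and it does so only if $v\in E_s$. In either case, the new bags containing $v$ are joined to $\mathcal T(Q_s)$ through a bag containing $v$.

Now suppose $I(v)\ne\emptyset$. The indices $t$ with $v\in Q_t\cup J_t$ form the set $I(v)\cup(I(v)+1)$. By Eq. 9, these are exactly the indices with $v\in E_t$. So every old tree containing $v$ is attached to the path by an edge whose two bags contain $v$. If $v\in J'_h$, then $v$ lies in every new bag. Otherwise $h\notin I(v)$, so the cyclic interval $I(v)\cup(I(v)+1)$ does not use the step from $h$ to $1$. The new bags containing $v$ then form a subpath. This proves property 2 for $Q$.

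*Joining the remaining blocks.* Continue merging until the pointers form a forest. For each pointer $Q\to Q'$, join a bag of $\mathcal T(Q)$ containing $J(Q)$ to a bag of $\mathcal T(Q')$ containing $\mathrm{fa}(e(Q))$. If $v\in J(Q)$, then both bags contain $v$, and $v\in Q'$ or $v\in J(Q')$. Following pointers therefore connects all occurrences of $v$ to the tree of its own block. The resulting trees have disjoint sets of variables, and we join them arbitrarily.

Every region lies in a family, and hence in a bag. A merge adds $h$ bags and reduces the number of blocks by $h-1\ge h/2$. So there are at most $3N$ bags in total. □

## C Proof of Lemma 4

Let $\mathcal R$ consist of all nonempty subsets of $V$. Along a symmetric direction $D\ne0$, the second derivative of $\log\det\Sigma_R$ is $-I_R$, where $I_R=\mathrm{tr}[(\Sigma_R^{-1}D_R)^2]$. This is twice the Fisher information of the Gaussian marginal on $R$. Hence $0\le I_R\le I_V$ and $I_V>0$. Put $y_R=I_R/I_V\in[0,1]$.

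The sign of $y_R-\frac12$ is that of $(2I_R-I_V)(\det\Sigma_R)^2(\det\Sigma)^2$. This is a polynomial of degree at most $4N$ in the $N(N+1)$ free entries of $\Sigma$ and $D$. Warren's theorem [19] states that $m$ polynomials of degree at most $d$ in $l\le m$ real variables take at most $(4edm/l)^l$ sign patterns with no zero sign. So there are $2^{O(N^3)}$ such patterns here.

On the other hand, distinct nonempty collections of sets of size $\lfloor N/2\rfloor$ generate distinct up-sets. This gives at least $2^{\binom N{\lfloor N/2\rfloor}}-1$ nonempty up-sets. For large $N$, one of them, $U$, is not among the patterns. In other words, for every $\Sigma$ and $D$, some $R\in U$ has $y_R\le\frac12$, or some $R\notin U$ has $y_R\ge\frac12$. Therefore

$$\sum_{R\in U}(1-y_R)+\sum_{R\notin U}y_R-\frac12\ \ge\ 0.$$

Set $c_R=-1$ on $U$ and $c_R=1$ elsewhere, and then add $|U|-\frac12$ to $c_V$. Since $y_V=1$, the left side above equals $\sum_Rc_Ry_R$, which proves concavity. Since $V\in U$, we have $c(U)=-\frac12$. □
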